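\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\hu}{\widehat u}
\newcommand{\tu}{\widetilde u}
\newcommand{\us}{u^\star}
\newcommand{\hpi}{\widehat\pi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{Flow Matching Learns Every Stratum at Its Own Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching generates samples by integrating a velocity field fitted by least squares. For an $\alpha$-smooth density on a $\beta$-smooth manifold of dimension $d$, Kumar, Wang and Lin give an error bound whose support term is $n^{-\beta/(2\alpha+d)}$, and conjecture that the training objective is what prevents the optimal $n^{-\beta/d}$. We show that the objective is not an obstacle, and that optimality even holds locally. A flow matching estimator with ReLU networks and a deterministic sampler, given no knowledge of $d$, $\alpha$ or $\beta$, attains the complete minimax rate $n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}+n^{-\gamma\beta/d}$, up to logarithms, for all $\gamma$-H\"older losses with $0<\gamma\le1$. When the target has smooth strata of several dimensions, intersecting in any way, each stratum is reproduced at the rate of its own dimension. A smooth stratum buried in an arbitrary bounded density is still resolved to precision $n^{-\beta/d}$. The proof combines a spatially local oracle inequality for neural networks with a local stability estimate for the ODE. It uses no one-sided Lipschitz condition on the true velocity, and we show that this condition fails for every non-convex support.
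\end{abstract}

\section{Introduction}

Flow matching \cite{albergo,lipman,liu} turns Gaussian noise into a sample by solving an ordinary differential equation (ODE). The velocity field is fitted by least squares along segments that join noise to data. The method is mostly applied to data of low intrinsic dimension. Such data need not fill a single manifold: they may consist of strata of several dimensions that touch and cross, and some parts may not be smooth at all.

Suppose that we observe i.i.d.\ points $Y_1,\dots,Y_n$ from a law $\pi$ on $\R^D$. For an $\alpha$-smooth density on a closed $\beta$-smooth manifold of dimension $d$, with $\alpha\le\beta-1$, Kumar, Wang and Lin \cite{kwl} state the $\mathrm W_2$ bound
\[
n^{-1/2}+n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac{\beta}{2\alpha+d}},
\]
up to logarithms and under a one-sided Lipschitz condition on the true velocity. The last term measures how well the support is learned. It is slower than the optimal manifold estimation rate $n^{-\beta/d}$ \cite{al}, and they conjecture that the interpolation-based objective is responsible. They also ask for rates on unions of manifolds.

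In Wasserstein distance, both support terms are hidden by the density term. They become visible under the loss $d_\gamma$ defined by $\gamma$-H\"older test functions, whose minimax rate is, up to logarithms \cite{ty23},
\begin{equation}\label{eq:rate}
r_n(\gamma):=n^{-1/2}+n^{-\frac{\alpha+\gamma}{2\alpha+d}}+n^{-\frac{\gamma\beta}{d}} .
\end{equation}
The last term dominates for small $\gamma$. The first question is therefore whether flow matching can attain \eqref{eq:rate}.

On a union of strata there is a second question. A global error bound is dictated by the hardest stratum. One network serves all strata at once, and the ODE carries errors from place to place. Do the hard parts of the data spoil the easy ones?

We prove that a single estimator attains \eqref{eq:rate} on each stratum, with $d$ the dimension of that stratum. For example, let a curve cross a ten-dimensional manifold, with $\alpha=1$ and $\beta=2$. The global $\mathrm W_1$ rate is $n^{-1/6}$. Yet the generated law contains a copy of the curve's distribution with $\mathrm W_1$ error $n^{-1/2}$, and it resolves the curve to precision $n^{-2}$, both up to logarithms.

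\subsection{List of contributions}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We show that flow matching attains the complete rate \eqref{eq:rate}, simultaneously for all $\gamma\in(0,1]$ and adaptively in $(d,\alpha,\beta)$. This holds for a penalized minimizer of the objective used in \cite{kwl}, so their conjecture has a negative answer.
\item For a network drawn from the Gibbs distribution of the flow matching loss, we prove the same rate locally (Theorem~\ref{thm:main}). No reach, transversality, separation or density lower bound is required, and the target is arbitrary away from the set of interest.
\item We show that the one-sided Lipschitz condition of \cite{kwl} fails on every closed manifold. Imposing it on the fitted field, as they do, rules out a polynomial rate for the velocity (Theorem~\ref{thm:osl}). We instead train without any Lipschitz constraint and smooth the field afterwards.
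\end{itemize}

\subsection{Other relevant literature}

Tang and Yang \cite{ty23} attain \eqref{eq:rate} with a purpose-built estimator. Their bound for diffusion models \cite{ty24} has the support term $n^{-\gamma\beta/(2\alpha+d)}$. Wasserstein rates for diffusions on manifolds are developed further in \cite{adr,fu,zhang}, and Shen, Hsieh and He \cite{shh} prove coverage of the manifold at scale $n^{-\beta/(4d)}$. Martinez, Tang and Lin \cite{mtl} extend diffusion theory to stratified spaces. Aamari and Berenfeld \cite{ab} estimate each layer of a stratified support at a dimension-specific rate, by a geometric clustering algorithm. We know of no earlier guarantee of that kind for a neural generative model.

For flow matching, rates under regularity conditions on the velocity or the target appear in \cite{fukumizu,kt}, and sufficient conditions for such regularity in \cite{steph}. Chakraborty, Berthet and Bartlett \cite{cbb} avoid these conditions by using a stochastic sampler.

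Several of our tools are borrowed. Splitting time dyadically, and weighting each error by its noise level, is due to Oko, Akiyama and Suzuki \cite{oko}. Huang, Huang and Lin \cite{hhl} control an ODE sampler through the divergence of its error. The global form of our oracle inequality is standard in PAC-Bayesian theory \cite{catoni,tzhang}. Comparing a trained network with an edited copy of itself appears in \cite{blasiok}, and bounding a score error by a Hellinger-type distance goes back to \cite{jz}. The new steps are the spatial localization of the statistical and dynamical estimates (Lemmas~\ref{lem:oracle} and~\ref{lem:accum}), and an approximation whose mesh keeps shrinking below the density estimation bandwidth (Lemma~\ref{lem:approx}).

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $B^r=\{x:\dist(x,B)\le r\}$, and $\pi|_B$ for the restriction of $\pi$ to $B$. A function is $(s,L)$-H\"older if its derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Throughout,
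\[
b:=\lceil\log n\rceil^2 .
\]
Unless stated otherwise, constants $c,C$ depend only on $D$ and on the parameters $d,\alpha,\beta,L$ of Section~\ref{sec:results}. The relation $a\lesssim a'$ means $a\le Cb^Ca'$, so \emph{it hides powers of $\log n$}. In the proofs, $n$ exceeds a threshold depending on the same parameters. Smaller $n\ge3$ are absorbed by the constants.

\section{Flow matching}

\paragraph{Linear interpolation.}
Let $\pi$ be any probability measure on the closed unit ball of $\R^D$. For independent $Y\sim\pi$ and $G\sim\mathtt N(0,I_D)$, put $X_t=tY+(1-t)G$ and $v^\star(X,t)=\E[Y-G\mid X_t=X]$. We use the variables
\begin{equation}\label{eq:change}
\sigma=\frac{1-t}{t},\qquad x=\frac Xt,\qquad v(X,t)=\frac{X-u(X/t,\sigma)}{t}.
\end{equation}
The ODE $dX/dt=v$ then becomes $dx/d\sigma=u$.

\paragraph{Optimization.}
Over corresponding intervals of $t$ and $\sigma$, the flow matching objective is
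\[
\int\E|v(X_t,t)-(Y-G)|^2\,dt=\int\E|u(Y+\sigma G,\sigma)-G|^2\,d\sigma .
\]
Let $p_\sigma$ be the density of $Y+\sigma G$. The minimizer $\us$ satisfies
\begin{equation}\label{eq:cont}
\us(x,\sigma)=\E[G\mid Y+\sigma G=x]=-\sigma\nabla\log p_\sigma(x),\qquad \partial_\sigma p_\sigma+\dv(\us p_\sigma)=0 .
\end{equation}

\subsection{Neural network class}\label{sec:class}
We use ReLU networks with skip connections, quantized weights and finite-precision input. Each coordinate of $(x,\sigma)$ is first truncated to $[-4^b,4^b]$ and rounded down to a multiple of $2^{-b^3}$.

A network is a finite list of units. A unit computes $az+a'z'$ or $(az+a'z')_+$, with $a,a'\in\{0,\pm\frac12,\pm1\}$. Each of $z,z'$ is an input coordinate, the constant $1$, or the value of the unit $j$ places earlier for some $j\ge1$. Missing units have value $0$. The last $D$ units, each clipped to $[-b,b]$, form the output. Let $\cU$ be the countable set of all networks.

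The prior $\Pi$ on $\cU$ chooses the length $S\ge1$ with probability $2^{-S}$ and then chooses the units independently. Types and weights are uniform. Each argument follows a fixed law that gives positive mass to the inputs and the constant, and mass proportional to $j^{-2}$ to the offset $j$. Thus $\log(1/\Pi(u))$ is a size penalty.

\subsection{Estimation and sampling}
As in \cite{kwl}, we draw one Gaussian vector $G_i$ for each observation and fit one network on each slab of a geometric time grid. The slabs are $[\tau,2\tau)$ with $\tau\in\cT:=\{2^{-b},\dots,2^{b-1}\}$. Put $\eta=1/(32Db^2)$. For each slab, draw independent times $\sigma_i$ uniformly from it, and draw a network from the Gibbs distribution
\begin{equation}\label{eq:gibbs}
\Pp(\hu_\tau=u\mid\text{data})\ \propto\ \Pi(u)\exp\Big(-\eta\sum_{i=1}^n|u(Y_i+\sigma_iG_i,\sigma_i)-G_i|^2\Big).
\end{equation}
For global statements we also consider the time-integrated objective of \cite{kwl} with a size penalty:
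\begin{equation}\label{eq:erm}
\hu_\tau\in\arg\min_{u\in\cU}\Big\{\frac\eta\tau\sum_{i=1}^n\int_\tau^{2\tau}|u(Y_i+\sigma G_i,\sigma)-G_i|^2d\sigma+\log\frac1{\Pi(u)}\Big\}.
\end{equation}
In both cases, $\hu$ denotes the field equal to $\hu_\tau$ on the slab $[\tau,2\tau)$.

\paragraph{Regularity.}
Fix a $C^2$ kernel $k$ supported in the unit ball, with $\|k\|_{C^2}\lesssim1$, such that $\int kq=q(0)$ for all polynomials $q$ of degree at most $b$. A rescaled tensor product of $(1-s^2)_+^3\sum_{j\le b}Q_j(0)Q_j(s)$ will do, where the $Q_j$ are the orthonormal Jacobi polynomials for the weight $(1-s^2)^3$. Define
\[
\tu(x,\sigma)=\int\hu(x+\sigma w/b^2,\sigma)\,k(w)\,dw,\qquad \Lambda=\big\lceil b\sqrt D\,\|k\|_{L^1}\big\rceil .
\]
Then $|\tu|\le\Lambda$, $b\le\Lambda\lesssim1$ and $\sigma|\nabla\tu|\lesssim1$. The field $\tu$ is $C^2$ in $x$ and piecewise continuous in $\sigma$, so it has a flow of $C^1$ diffeomorphisms $\Phi_{s\to\sigma}$. The sampler is
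\begin{equation}\label{eq:ode}
\frac{dx_\sigma}{d\sigma}=\tu(x_\sigma,\sigma),\qquad x_{2^b}=2^bX_0,\qquad X_0\sim\mathtt N(0,I_D),
\end{equation}
and $\hpi$ is the law of $x_{2^{-b}}$. By \eqref{eq:change}, this is a flow matching ODE started from $X_0$, with $v=-X/(1-t)$ on the short initial interval where $\sigma>2^b$. The whole procedure depends only on $n$ and $D$.

\section{Theoretical results}\label{sec:results}

Fix $d>0$, $0<\alpha\le\beta-1$ and $L\ge1$.

\paragraph{Smooth pieces.}
An $(\alpha,\beta)$-\emph{piece} of dimension $m\in\{1,\dots,D\}$ is a measure $\Psi_\#(g^2\,ds)$. Here $g:[0,1]^m\to\R$ is $(\alpha,L)$-H\"older, and $\Psi:[0,1]^m\to\R^D$ is $(\beta,L)$-H\"older with $|\Psi(s)-\Psi(s')|\ge|s-s'|/L$. A piece has a boundary, and its density may vanish.

The assumptions concern a compact subset $K$ of the unit ball, on which accuracy is measured. The estimator does not know $K$.

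\begin{assumption}\label{as:cover}
For every $r\in(0,1]$, the set $K$ can be covered by at most $Lr^{-d}$ balls of radius $r$.
\end{assumption}

\begin{assumption}\label{as:smooth}
We have $\pi=\mu+\rho$, where $\mu$ is a sum of at most $L$ $(\alpha,\beta)$-pieces of arbitrary dimensions, and $\rho$ is any nonnegative measure with $\rho(K^r)\le Lr^{2\alpha}$ for all $r>0$.
\end{assumption}

The pieces may have dimension larger than $d$. They may cross, be tangent, or lie inside one another. Define the nonincreasing function
\[
\varepsilon_n(r)=n^{-1/2}+\min\Big\{(nr^d)^{-1/2},\ \ n^{-\frac\alpha{2\alpha+d}}+(nr^{d/\beta})^{-\frac\beta{2\beta+d}},\ \ 1\Big\}.
\]

\begin{theorem}[Local velocity field estimation]\label{thm:vel}
Under Assumptions~\ref{as:cover} and~\ref{as:smooth}, the estimator \eqref{eq:gibbs} satisfies, for every $\tau\in\cT$,
\[
\E\Big[\frac1\tau\int_\tau^{2\tau}\!\!\int_{K^{3\Lambda\sigma}}|\hu-\us|^2\,p_\sigma\,dx\,d\sigma\Big]\lesssim\varepsilon_n(\tau)^2 .
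\]
If $\pi(K)=1$, the same holds for the estimator \eqref{eq:erm}.
\end{theorem}

The proof is in Appendix~\ref{app:vel}. The bound stays small down to noise levels of order $n^{-\beta/d}$, up to logarithms, which is far below the spacing of the data.

We measure the generated law in two ways. Let $\mathcal F_\gamma$ be the set of $\varphi:\R^D\to[0,1]$ with $|\varphi(x)-\varphi(y)|\le|x-y|^\gamma$. For finite measures put
\[
d_\gamma(\nu,\nu')=\sup_{\varphi\in\mathcal F_\gamma}\Big(\int\varphi\,d\nu-\int\varphi\,d\nu'\Big).
\]
For probability measures this is the usual H\"older loss, and $d_1$ is $\mathrm W_1$ with cost truncated at $1$. By Kantorovich duality, $d_\gamma(\pi|_K,\hpi)$ is the least cost of transporting $\pi|_K$ onto a sub-measure of $\hpi$, for the cost $|x-y|^\gamma\wedge1$. The second quantity is
\[
\Delta_K(r)=\sup_{B\subset K^r\text{ Borel}}\max\big\{\pi(B)-\hpi(B^{2r}),\ \hpi(B)-\pi(B^{2r})\big\}.
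\]
It is small when, near $K$ and at resolution $r$, the sampler neither misses mass nor invents it.

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:cover} and~\ref{as:smooth}, the law generated by \eqref{eq:gibbs} and \eqref{eq:ode} satisfies, for all $\gamma\in(0,1]$ and $r\in(0,1]$,
\begin{align}
\E\,d_\gamma(\pi|_K,\hpi)&\lesssim n^{-1/2}+n^{-\frac{\alpha+\gamma}{2\alpha+d}}+n^{-\frac{\gamma\beta}d},\label{eq:main1}\\
\E\,\Delta_K(r)&\lesssim\varepsilon_n(r).\label{eq:main2}
\end{align}
In particular, for a sufficiently large constant $C$,
\begin{equation}\label{eq:main3}
\E\,\Delta_K\big(n^{-\beta/d}\log^Cn\big)\longrightarrow0 .
\end{equation}
If $\pi(K)=1$, the same holds with \eqref{eq:erm} in place of \eqref{eq:gibbs}.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on Lemma~\ref{lem:accum}, which shows that an error at noise level $\sigma$ affects these quantities only if it is made within distance $3\Lambda\sigma$ of $K$. In the next statement, constants also depend on the constants in the respective hypotheses.

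\begin{corollary}\label{cor:cases}
The estimator \eqref{eq:gibbs} has all of the following properties.
\begin{enumerate}[label=\Alph*.,leftmargin=*,itemsep=0pt]
\item \emph{One manifold.} Let $\pi$ have an $\alpha$-H\"older density, bounded away from zero, on a closed $\beta$-smooth $d$-manifold $\mathcal M$. Then $\E\,d_\gamma(\pi,\hpi)\lesssim r_n(\gamma)$. A generated point lies within $n^{-\beta/d}\log^Cn$ of $\mathcal M$ with probability tending to one. Both statements also hold for \eqref{eq:erm}.
\item \emph{Intersecting strata.} Let $\pi$ be any finite sum of $(\alpha,\beta)$-pieces. For every $d\in\{1,\dots,D\}$, the bounds \eqref{eq:main1}--\eqref{eq:main3} hold when $K$ is the union of the supports of the pieces of dimension at most $d$.
\item \emph{Disjoint components.} Let $\pi=\mu+\rho$, where $\mu$ is a finite sum of $d$-dimensional $(\alpha,\beta)$-pieces with support $K$. Suppose only that $\rho(K^{3r})=0$ for a fixed $r\in(0,1]$. Then
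\[
\E\sup_{\varphi\in\mathcal F_\gamma}\Big|\int_{K^r}\varphi\,d\hpi-\int\varphi\,d\mu\Big|\lesssim r_n(\gamma).
\]
\item \emph{Rough background.} Let $\mu$ and $K$ be as in C. Suppose only that $\rho$ gives mass at most $Lr^{d+\kappa}$ to every ball of radius $r$, for some $\kappa>0$. Then \eqref{eq:main3} holds. If $d<D$, this covers every $\rho$ with a bounded density.
\end{enumerate}
\end{corollary}

Part C treats the disjoint unions proposed in \cite{kwl}, and gives each component the rate of its own triple $(d,\alpha,\beta)$.

The rate \eqref{eq:main1} is optimal up to logarithms. For integers $1\le d<D$ and a sufficiently large smoothness constant, every estimator has worst-case $d_\gamma$ risk at least a constant multiple of $r_n(\gamma)$ over the class in part A \cite[Theorem~1]{ty23}. The resolution in \eqref{eq:main3} is optimal as well.

\begin{proposition}\label{prop:lower}
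Let $1\le d<D$ be integers and let $L$ be sufficiently large. For every estimator $\hpi$ and every $n$, some $d$-dimensional $(\alpha,\beta)$-piece $\pi$ of mass one, with support $K$, satisfies $\E\,\Delta_K(cn^{-\beta/d})\ge2^{-d-2}$.
\end{proposition}

\begin{table}[t]
\centering\small
\caption{Comparison with earlier results, up to logarithms.}
\begin{tabular}{llllc}
\toprule
&Sampler&Support&Support term&Local rates\\
\midrule
Tang and Yang \cite{ty23}&not a flow&closed manifold&$n^{-\gamma\beta/d}$ in $d_\gamma$&no\\
Tang and Yang \cite{ty24}&SDE&closed manifold&$n^{-\gamma\beta/(2\alpha+d)}$ in $d_\gamma$&no\\
Kumar et al.\ \cite{kwl}, conditional&ODE&closed manifold&$n^{-\beta/(2\alpha+d)}$ in $\mathrm W_2$&no\\
Theorem~\ref{thm:main}&ODE&stratified&$n^{-\gamma\beta/d}$ in $d_\gamma$&yes\\
\bottomrule
\end{tabular}
\end{table}

Finally, we explain why the stability argument of \cite{kwl} has to be replaced. A field $v$ is $\ell$-\emph{one-sided Lipschitz} if $\langle v(X)-v(X'),X-X'\rangle\le\ell|X-X'|^2$ for all $X,X'$.

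\begin{theorem}\label{thm:osl}
Suppose that the support of $\pi$ is not convex. There are $c,C>0$, depending on $\pi$, with the following properties.
\begin{enumerate}[label=\Alph*.,leftmargin=*,itemsep=0pt]
\item For $1-c\le t<1$, the one-sided Lipschitz constant of $v^\star(\cdot,t)$ is at least $c(1-t)^{-3}$.
\item Let $H\ge1$ and $0\le\delta\le c/\sqrt H$. If $v(\cdot,t)$ is $\ell(t)$-one-sided Lipschitz, with $\ell\ge0$ and $\int_0^{1-\delta}\ell\,dt\le H$, then
\[
\int_0^{1-\delta}\E|v(X_t,t)-v^\star(X_t,t)|^2dt\ge e^{-CH}.
\]
\end{enumerate}
\end{theorem}

A closed manifold of positive dimension is never convex. By part A, Assumptions~1 and~3 of \cite{kwl} are incompatible for large $n$. (Their derivation of Assumption~3 from semi-convexity needs the posterior potential to be strongly geodesically convex, which fails at its maximum point.) The class in their main theorem has $H\le\log\log n$, so by part B its velocity error is at least $(\log n)^{-C}$.

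\section{Discussion}
The flow matching objective loses at most logarithmic factors on the geometry of the support. The slower term in earlier bounds reflects a network size held at $n^{d/(2\alpha+d)}$ near the terminal time. The appropriate size keeps growing as the noise decreases, and reaches order $n$ at noise level $n^{-\beta/d}$. The Gibbs estimator achieves the corresponding accuracy separately in each region of space.

\paragraph{Future work.}
(i) Our results are statistical. We do not give an efficient algorithm for \eqref{eq:gibbs} or \eqref{eq:erm}, and we take the smoothing and the ODE to be computed exactly. We prove nothing about the unsmoothed field. (ii) The powers of $\log n$ depend on $D$. The methods of \cite{adr} may reduce this dependence. (iii) We do not treat $\gamma>1$ or $\mathrm W_p$ with $p>1$. (iv) In Corollary~\ref{cor:cases}D, the background lowers the smoothness usable in \eqref{eq:main1} to $\alpha\wedge(\kappa/2)$. We do not know whether some such loss is necessary for flow matching, or whether the local bounds hold for the minimizer \eqref{eq:erm}.

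\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

\section{The one-sided Lipschitz condition}

\begin{proof}[Proof of Theorem~\ref{thm:osl}]
Let $S$ be the support of $\pi$. It is closed and not convex, so the relative interior of its convex hull contains a point $y_0$ with $a:=\dist(y_0,S)>0$. Let $V$ be the span of $S-y_0$. For $\sigma\le1$ and $x\in V$, put
\[
\Xi(x)=\sigma^2\log\int\exp\Big(\frac{\langle x,y-y_0\rangle-|y|^2/2}{\sigma^2}\Big)\,d\pi(y).
\]
The function $\omega\mapsto\int\langle\omega,y-y_0\rangle_+\,d\pi$ is continuous and positive on the unit sphere of $V$. Hence there is $c_0>0$ with $\pi\{y:\langle\omega,y-y_0\rangle\ge c_0\}\ge c_0$ for all unit $\omega\in V$. It follows that $\Xi(x)\ge c_0|x|-\frac12+\log c_0$, while $\Xi(0)\le0$. So $\Xi$ has a minimizer $x^\sigma$, bounded uniformly in $\sigma$. The first-order condition is $\E[Y\mid Y+\sigma G=x^\sigma]=y_0$.

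The posterior covariance at $x^\sigma$ therefore has trace at least $a^2$, and some unit vector $\omega$ has posterior variance at least $a^2/D$. Moving $x$ by at most $\sigma^2$ multiplies the posterior density by at least $e^{-2}$, so the variance stays above $e^{-2}a^2/D$. Now use the identity
\[
\nabla v^\star(X,t)=\frac{t\,\Cov(Y\mid X_t=X)}{(1-t)^3}-\frac{I_D}{1-t}.
\]
For $t$ near $1$, it gives $\langle\omega,\nabla v^\star\omega\rangle\ge2c_1(1-t)^{-3}$ on the ball with centre $tx^\sigma$ and radius $2r:=t\sigma^2$. This proves A.

Suppose that $\ell(t)\le c_1(1-t)^{-3}$ at such a time, and put $w=v^\star-v$. On the concentric ball of radius $r$,
\[
\langle w(X+r\omega,t)-w(X,t),\omega\rangle\ge c_1r(1-t)^{-3}.
\]
The density of $X_t$ on the larger ball is at least $e^{-C/(1-t)^2}$. Squaring and integrating gives $\E|w(X_t,t)|^2\ge e^{-C/(1-t)^2}$, with a larger $C$.

Take $s=c/\sqrt H$ with $c$ small. Among the times with $1-t\in[s,2s]$, those with $\ell(t)>c_1(2s)^{-3}$ have measure at most $8Hs^3/c_1\le s/2$. The others contribute at least $(s/2)e^{-C/s^2}$, which proves B.
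\end{proof}

\section{Proof of Theorem~\ref{thm:main} and its consequences}\label{app:main}

Write
\[
\cE(\sigma)=\int_{K^{3\Lambda\sigma}}|\hu-\us|\,p_\sigma\,dx .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:vel} and the Cauchy--Schwarz inequality give $\E\int_\tau^{2\tau}\cE(\sigma)\,d\sigma/\sigma\lesssim\varepsilon_n(\tau)$. There are $2b$ slabs, and $\varepsilon_n$ is nonincreasing. For $r\ge\Lambda2^{-b}$, Lemma~\ref{lem:accum} therefore yields $\E\Delta_K(r)\lesssim\varepsilon_n(r/\Lambda)\lesssim\varepsilon_n(r)$. For smaller $r$ we have $\varepsilon_n(r)\ge1$. This proves \eqref{eq:main2}, and hence \eqref{eq:main3}.

The same lemma yields
\[
\E\,d_\gamma(\pi|_K,\hpi)\lesssim\sup_{0<\tau\le1}\tau^\gamma\varepsilon_n(\tau)+2^{-\gamma b},
\]
and $2^{-\gamma b}\le n^{-\gamma\beta/d}$. Put $h=n^{-1/(2\alpha+d)}$. We bound the supremum on three ranges, using that a power of $\tau$ is largest at an endpoint.
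\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $h\le\tau\le1$, then $\tau^\gamma(n\tau^d)^{-1/2}\le n^{-1/2}+h^{\alpha+\gamma}$.
\item If $\tau\le n^{-\beta/d}$, then $\tau^\gamma\le n^{-\gamma\beta/d}$.
\item If $n^{-\beta/d}\le\tau\le h$, then $\tau^\gamma h^\alpha\le h^{\alpha+\gamma}$ and
\[
\tau^\gamma(n\tau^{d/\beta})^{-\frac\beta{2\beta+d}}\le n^{-\gamma\beta/d}+h^{\gamma+\frac{2\alpha\beta+d(\beta-1)}{2\beta+d}}\le n^{-\gamma\beta/d}+h^{\gamma+\alpha},
\]
because $\beta-1\ge\alpha$.
\end{itemize}
This proves \eqref{eq:main1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
A. Let $f$ be the density. Cover $\mathcal M$ by finitely many charts $\Psi_j$ defined on the unit cube. Choose smooth functions $\chi_j$, supported on $\mathcal M$ inside these charts, with $\sum\chi_j^2=1$ on $\mathcal M$. The volume element $J_j$ of $\Psi_j$ is $(\beta-1)$-H\"older and bounded below. So $g_j=((\chi_j\sqrt f)\circ\Psi_j)\sqrt{J_j}$ is $\alpha$-H\"older, and $\pi=\sum_j(\Psi_j)_\#(g_j^2ds)$. Apply Theorem~\ref{thm:main} with $K=\mathcal M$ and $\rho=0$, and note that $\hpi(K^{2r})\ge1-\Delta_K(r)$.

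B. Both assumptions hold with $\rho=0$.

C. Both assumptions hold, and $\pi|_K=\mu$. If $\varphi\in\mathcal F_\gamma$, then $\varphi\cdot(1-\dist(\cdot,K)/r)_+/(1+1/r)$ belongs to $\mathcal F_\gamma$. Hence $d_\gamma(\mu,\hpi|_{K^r})\le(1+1/r)\,d_\gamma(\mu,\hpi)$. Replacing $\varphi$ by $1-\varphi$ gives
\[
d_\gamma(\hpi|_{K^r},\mu)=d_\gamma(\mu,\hpi|_{K^r})+\hpi(K^r)-\pi(K^{3r})\le d_\gamma(\mu,\hpi|_{K^r})+\Delta_K(r).
\]
Finally, $\E\Delta_K(r)\lesssim n^{-1/2}$ for fixed $r$.

D. Covering $K$ by balls gives $\rho(K^r)\le Cr^\kappa$. So Assumption~\ref{as:smooth} holds with $\alpha\wedge(\kappa/2)$ in place of $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Divide $[0,1]^d$ into $m^d$ equal cells, where $m=\lceil(2n)^{1/d}\rceil$. Let $\zeta\ge0$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $[\frac14,\frac34]^d$. For independent uniform signs $\omega_j$, let $\pi_\omega$ be the piece with $g=1$ and
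\[
\Psi_\omega(s)=c_0\Big(s,\ m^{-\beta}\sum_j\omega_j\zeta(ms-j),\ 0,\dots,0\Big),
\]
where $c_0$ is small. Let $K_\omega$ be its support. At least half of the cells contain no observation. Let $\omega'$ be $\omega$ with the signs of these cells reversed. Then $(\omega,\text{data})$ and $(\omega',\text{data})$ have the same law.

Let $B$ be the image under $\Psi_\omega$ of the central subcubes of the empty cells. Then $\pi_\omega(B)\ge2^{-d-1}$, and $\dist(B,K_{\omega'})>4r$ for $r=cn^{-\beta/d}$ with $c$ small. Therefore
\[
1\ge\hpi(B^{2r})+\hpi(K_{\omega'}^{2r})\ge2^{-d-1}+1-\Delta_{K_\omega}(r)-\Delta_{K_{\omega'}}(r),
\]
where the two $\Delta$'s refer to $\pi_\omega$ and $\pi_{\omega'}$. They have equal expectations, so each has expectation at least $2^{-d-2}$.
\end{proof}

\section{Error accumulation}

The lemmas in this section are deterministic. They hold for every $\pi$, every compact $K$ and every choice of networks. Put $F_\sigma=(\tu-\us)p_\sigma$.

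\begin{lemma}[Flux bound]\label{lem:flux}
For $2^{-b}\le\sigma<2^b$,
\[
\int_{K^{2\Lambda\sigma}}\big(|F_\sigma|+\sigma|\dv F_\sigma|\big)\,dx\lesssim\cE(\sigma)+2^{-b}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cont},
\[
\sigma\dv F_\sigma=\big(\sigma\dv(\tu-\us)-\langle\tu-\us,\us\rangle\big)p_\sigma .
\]
Also $\sigma\nabla\us=I_D-\Cov(G\mid x)$, where the conditioning is on $Y+\sigma G=x$. So the integrand is always $\lesssim(1+\E[|G|^2\mid x])p_\sigma$. By Lemma~\ref{lem:good}(a), the complement of the set $\cG_\sigma$ defined there contributes $\lesssim2^{-b}$.

Let $x\in\cG_\sigma$. By Lemma~\ref{lem:good}(c) and Cauchy's estimates, the functions $w\mapsto\us(x+\sigma w/b^2,\sigma)$ and $w\mapsto\sigma\nabla\us(x+\sigma w/b^2,\sigma)$ extend holomorphically to $|w|\le b/10$, where they are bounded by $Cb^2$. On $|w|\le1$, they differ from their Taylor polynomials of degree $b$ by at most $Cb^2(C/b)^b\le2^{-b}$. The kernel reproduces these polynomials. Hence smoothing changes $\us$ and $\sigma\nabla\us$ at $x$ by $\lesssim2^{-b}$.

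For the smoothed version of $\hu-\us$, put the derivative on the kernel. Altogether, at $x$,
\[
|\tu-\us|+\sigma|\nabla(\tu-\us)|\lesssim\sigma^{-D}\int_{|x'-x|\le\sigma/b^2}|\hu-\us|(x',\sigma)\,dx'+2^{-b}.
\]
Lemma~\ref{lem:good} also gives $|\us(x,\sigma)|\le b$, and $p_\sigma(x)\le3p_\sigma(x')$ in this integral. Multiply by $p_\sigma(x)$ and integrate over $K^{2\Lambda\sigma}\cap\cG_\sigma$. All the points $x'$ involved lie in $K^{3\Lambda\sigma}$, so Fubini's theorem gives the claim.
\end{proof}

\begin{lemma}[Local error accumulation]\label{lem:accum}
For $\gamma\in(0,1]$ and $\Lambda2^{-b}\le r\le1$,
\[
d_\gamma(\pi|_K,\hpi)\lesssim\int_{2^{-b}}^{2^b}(\sigma\wedge1)^\gamma\,\cE(\sigma)\frac{d\sigma}\sigma+2^{-\gamma b},
\qquad
\Delta_K(r)\lesssim\int_{r/\Lambda}^{2^b}\cE(\sigma)\frac{d\sigma}\sigma+2^{-b}.
\]
\end{lemma}

\begin{proof}
Let $q_\sigma$ be the density of $x_\sigma$ in \eqref{eq:ode}. Since $|Y|\le1$, we have $\|q_{2^b}-p_{2^b}\|_{L^1}\le2^{-b}$.

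\medskip\noindent\textbf{The first bound.}
Let $\varphi\in\mathcal F_\gamma$. By mollification we may assume that it is smooth. Put $\psi_\sigma=\varphi\circ\Phi_{\sigma\to2^{-b}}$. Then
\[
0\le\psi\le1,\qquad\partial_\sigma\psi+\tu\cdot\nabla\psi=0,\qquad|\psi_\sigma-\varphi|\le(\Lambda\sigma)^\gamma .
\]
Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
\chi_\sigma(x)=\vartheta\Big(\frac{\dist(x,K)}{\Lambda\sigma}\Big),\qquad I(\sigma)=\int\psi_\sigma\chi_\sigma p_\sigma\,dx .
\]
At the endpoints,
\[
I(2^b)\le\int\varphi\,d\hpi+2^{-b},\qquad I(2^{-b})\ge\int_K\varphi\,d\pi-(b2^{-b})^\gamma-\Pp(|G|>b).
\]
The function $I$ is Lipschitz. By \eqref{eq:cont} and integration by parts, for almost every $\sigma$,
\begin{equation}\label{eq:Iprime}
I'(\sigma)=\int\psi\,(\partial_\sigma\chi+\us\cdot\nabla\chi)\,p_\sigma-\int\chi F_\sigma\cdot\nabla\psi .
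\end{equation}

Where $\vartheta'\ne0$ we have $\dist(x,K)\ge\Lambda\sigma$. Hence $\partial_\sigma\chi\ge\Lambda|\nabla\chi|$ almost everywhere. The first integrand in \eqref{eq:Iprime} is therefore nonnegative on $\cG_\sigma$, where $|\us|\le b\le\Lambda$. By Lemma~\ref{lem:good}(a), the first integral is at least $-C2^{-b}/\sigma$.

For the second integral, let $\varphi_\sigma=\varphi*\mathtt N(0,\sigma^2I_D)$ if $\sigma\le1$, and $\varphi_\sigma=0$ otherwise. In both cases $|\psi_\sigma-\varphi_\sigma|+\sigma|\nabla\varphi_\sigma|\lesssim(\sigma\wedge1)^\gamma$. Integrating by parts removes $\nabla\psi$:
\[
-\int\chi F_\sigma\cdot\nabla\psi=\int(\psi_\sigma-\varphi_\sigma)\dv(\chi F_\sigma)-\int\chi F_\sigma\cdot\nabla\varphi_\sigma .
\]
The cutoff is supported in $K^{2\Lambda\sigma}$ and $|\nabla\chi|\le C/\sigma$. By Lemma~\ref{lem:flux}, the right side has absolute value $\lesssim(\sigma\wedge1)^\gamma(\cE(\sigma)+2^{-b})/\sigma$. Integrating \eqref{eq:Iprime} and taking the supremum over $\varphi$ proves the first bound.

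\medskip\noindent\textbf{The second bound.}
The difference $w_\sigma=p_\sigma-q_\sigma$ solves $\partial_\sigma w+\dv(\tu w)=\dv F_\sigma$. By Duhamel's formula, as signed measures,
\[
w_\sigma=(\Phi_{2^b\to\sigma})_\#w_{2^b}-\int_\sigma^{2^b}(\Phi_{s\to\sigma})_\#(\dv F_s)\,ds .
\]
Since $|\tu|\le\Lambda$, we have $\Phi_{s\to\sigma}^{-1}(K^{2\Lambda\sigma})\subset K^{2\Lambda s}$ for $s\ge\sigma$. Take $\sigma=r/\Lambda$. Lemma~\ref{lem:flux} gives
\[
\delta:=\int_{K^{2r}}|p_\sigma-q_\sigma|\lesssim\int_{r/\Lambda}^{2^b}\cE(s)\frac{ds}s+2^{-b}.
\]
The output of the sampler is within $r$ of $x_\sigma$. Also $Y$ is within $r$ of $Y+\sigma G$, except with probability at most $2^{-b}$. For $B\subset K^r$, it follows that
\begin{align*}
\pi(B)-2^{-b}&\le p_\sigma(B^r)\le q_\sigma(B^r)+\delta\le\hpi(B^{2r})+\delta,\\
\hpi(B)&\le q_\sigma(B^r)\le p_\sigma(B^r)+\delta\le\pi(B^{2r})+\delta+2^{-b}.\qedhere
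\end{align*}
\end{proof}

\section{Velocity field}\label{app:vel}

\subsection{Properties}
Let
\[
P(x,\sigma)=\int e^{-|x-y|^2/(2\sigma^2)}d\pi(y),\qquad \cG_\sigma=\{x:P(x,\sigma)\ge e^{-b^2/2}\}.
\]
Then $p_\sigma=c_D\sigma^{-D}P$, where $c_D$ is the Gaussian normalizing constant.

\begin{lemma}\label{lem:good}
For every $\pi$ and $2^{-b}\le\sigma\le2^b$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item $\E[(1+|G|^2)\mathbf 1\{Y+\sigma G\notin\cG_\sigma\}]\le2^{-b}$.
\item If $x\in\cG_\sigma$, then $\E[|G|^2\mid x]\le b^2$. In particular, $|\us(x,\sigma)|\le b$.
\item If $x\in\cG_\sigma$, then $\Theta(w)=\log\big(p_\sigma(x+\sigma w)/p_\sigma(x)\big)$ extends holomorphically to the complex ball $|w|\le1/(5b)$, with $|\Theta|\le1$. For real $w$, we have $\us(x+\sigma w,\sigma)=-\nabla\Theta(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate $p_\sigma$ over the part of the ball of radius $1+b\sigma$ that lies outside $\cG_\sigma$. This gives
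\[
\Pp(Y+\sigma G\notin\cG_\sigma)\le\Pp(|G|>b)+C(b+1/\sigma)^De^{-b^2/2}\le e^{-b^2/3}.
\]
Now apply the Cauchy--Schwarz inequality.

(b) Bayes' formula gives $\E[e^{|G|^2/2}\mid x]=1/P(x,\sigma)\le e^{b^2/2}$. Apply Jensen's inequality.

(c) We have $p_\sigma(x+\sigma w)/p_\sigma(x)=e^{-w\cdot w/2}\,\E[e^{-w\cdot G}\mid x]$, which is entire in $w$. If $|w|\le1/(5b)$, then $|w||G|\le|G|^2/(10b^2)+1/10$. Jensen's inequality gives $\E[e^{|w||G|}\mid x]\le e^{1/5}$. Hence $|\E[e^{-w\cdot G}\mid x]-1|<1/4$, and the principal logarithm has the stated bound. The last identity is \eqref{eq:cont}.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:vel}]
Fix $\tau$. The risk is always $\lesssim1$, since $|\hu|\le b\sqrt D$ and $\int|\us|^2p_\sigma\le D$.

Let $W_i=(Y_i+\sigma_iG_i,\sigma_i)$, and let $V_i$ be $G_i$ clipped to $[-b,b]^D$. With probability at least $1-2^{-b}$, we have $V_i=G_i$ for all $i$. So replacing the responses $G_i$ by $V_i$ in the loss changes the expected risk by $\lesssim2^{-b}$. The regression function $\bar u=\E[V_1\mid W_1]$ satisfies $\E|\bar u-\us|^2(W_1)\le\E|V_1-G_1|^2\le2^{-b}$.

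Take $\lambda,\delta,A,f$ from Lemma~\ref{lem:approx}. Lemma~\ref{lem:glue} provides the injection required in Lemma~\ref{lem:oracle}(a), for the region $A\times[\tau,2\tau)$ and with $H\lesssim1+\lambda^{-d}$. Since $A\supset K^{3\Lambda\sigma}$ throughout the slab, the expected risk in the theorem is
\begin{equation}\label{eq:bv}
\lesssim\delta+\frac{1+\lambda^{-d}}n .
\end{equation}

Case I of Lemma~\ref{lem:approx} gives the bound $(1+\tau^{-d})/n$. Next, let $\lambda$ be the largest power of two not exceeding
\[
\min\big\{n^{-1/(2\alpha+d)},\ (\tau^2/n)^{1/(2\beta+d)}\big\}.
\]
If $\lambda\le\tau$, the previous bound is already $\lesssim\lambda^{-d}/n$. If $\lambda>\tau$, Case II applies with $\delta\le2\lambda^{-d}/n$. Either way, the expected risk is
\[
\lesssim\frac{\lambda^{-d}}n\lesssim n^{-\frac{2\alpha}{2\alpha+d}}+(n\tau^{d/\beta})^{-\frac{2\beta}{2\beta+d}} .
\]

Finally, suppose that $\pi(K)=1$. Apply Lemma~\ref{lem:glue} to the zero network. This gives $u_0$ equal to $f$ on $A$ and to $0$ elsewhere, with $\log(1/\Pi(u_0))\lesssim1+\lambda^{-d}$. Its squared error outside $A$ is at most $\E[|G|^2\mathbf 1\{|G|>b\}]\le2^{-b}$. Lemma~\ref{lem:oracle}(b) then gives \eqref{eq:bv} for the estimator \eqref{eq:erm}.
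\end{proof}

\subsection{Approximation}
We describe the approximant as a Boolean circuit acting on the binary digits of the rounded input. Lemma~\ref{lem:glue} converts it into a network. We use the standard fact that a Turing machine running in time $T$ on inputs of length at most $T$ can be simulated by a circuit of size polynomial in $T$ \cite{pf}.

\begin{lemma}[Local approximation]\label{lem:approx}
Under Assumptions~\ref{as:cover} and~\ref{as:smooth}, fix $\tau\in\cT$ and consider either of two cases:
\begin{enumerate}[label=\Roman*.,leftmargin=*,itemsep=0pt]
\item $\lambda=\tau$ and $\delta=0$;
\item $\lambda$ is a power of two with $\tau<\lambda\le n^{-1/(2\alpha+d)}$, and $\delta=\lambda^{2\alpha}+\lambda^{2\beta}/\tau^2$.
\end{enumerate}
There are a set $A\supset K^{6\Lambda\tau}$ and a function $f$ with values in $[-b,b]^D$ such that
\[
\int_A|f-\us|^2p_\sigma\,dx\lesssim\delta+2^{-b}\qquad\text{for all }\sigma\in[\tau,2\tau).
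\]
Moreover, a circuit with $\lesssim1+\lambda^{-d}$ gates computes $\mathbf 1_A$ and $f$, the latter with $b^3$ fractional digits.
\end{lemma}

\begin{proof}
\textbf{Step 1: the region.}
Choose $N\le C(1+\lambda^{-d})$ points of the rounding grid whose Hausdorff distance from $K$ is at most $2\lambda$. Let $A$ be the set of $x$ whose rounding lies within $10\Lambda\lambda$ of one of them. Then $K^{6\Lambda\tau}\subset A\subset K^{12\Lambda\lambda}$, and membership is decided with $\lesssim N$ gates. Put $U=K^{20\Lambda\lambda}$. Then
\begin{equation}\label{eq:far}
|x-y|\ge b\sigma\qquad\text{for }x\in A,\ y\notin U .
\end{equation}

\medskip\noindent\textbf{Step 2: a surrogate measure.}
We write $\pi=\Psi_\#(g^2\nu)$ on a measure space $(\Omega,\nu)$ and define replacements $\widetilde\Psi,\widetilde g$. In Case I, take $\nu=\pi$, $\Psi=\widetilde\Psi=\mathrm{id}$, $g=1$ and $\widetilde g=\mathbf 1_U$.

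In Case II, let $\Omega$ be the disjoint union of the parameter cubes of the pieces, with Lebesgue measure, and a copy of $(\R^D,\rho)$ on which $\Psi=\mathrm{id}$ and $g=1$. Divide the cubes into cells of side $\lambda$, and retain a cell if its image meets $U$. The set $U$ is covered by $N$ balls of radius $22\Lambda\lambda$. The preimage of each ball in each cube has diameter at most $44L\Lambda\lambda$. So $\lesssim N$ cells are retained, \emph{whatever the dimensions of the pieces}.

On a retained cell, let $\widetilde\Psi$ and $\widetilde g$ be the Taylor polynomials at its centre, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$, with coefficients rounded to $b^3$ fractional digits. Since $\lambda\ge2^{-b}$,
\[
|\widetilde\Psi-\Psi|\le C\lambda^\beta,\qquad|\nabla\widetilde\Psi-\nabla\Psi|\le C\lambda^{\beta-1},\qquad|\widetilde g-g|\le C\lambda^\alpha .
\]
As $\beta>1$ and $\lambda$ is small, $\widetilde\Psi$ is bi-Lipschitz on the cell with constant $C$. On the rest of $\Omega$, put $\widetilde\Psi=\Psi$ and $\widetilde g=0$.

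\medskip\noindent\textbf{Step 3: the circuit.}
With $\widetilde z=(x-\widetilde\Psi)/\sigma$, define
\[
\widetilde P=\int e^{-|\widetilde z|^2/2}\,\widetilde g^2d\nu,\qquad\widetilde J=\int\widetilde z\,e^{-|\widetilde z|^2/2}\,\widetilde g^2d\nu .
\]
We compute both to accuracy $e^{-2b^2}$ for $x\in A$. Since $\int\widetilde g^2d\nu\le C$, each of the following changes costs $o(e^{-2b^2})$:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item rounding the input, because $\widetilde P$ and $\widetilde J$ are $C2^b$-Lipschitz in $(x,\sigma)$;
\item omitting any part of $\Omega$ on which $|\widetilde z|\ge b^2$;
\item replacing the exponential, where $|\widetilde z|\le Cb^2$, by its Taylor polynomial of degree $C'b^4$ with $C'$ large.
\end{itemize}

In Case I, partition $U$ into its intersections with $\lesssim N$ grid cubes of side $\tau$. Omit a cube if its centre $y_0$ has $|x-y_0|>3b^2\tau$. On any other cube, the integrand becomes a polynomial in $(y-y_0)/\tau$ of degree $O(b^4)$, with coefficients at most $\exp(b^C)$. Its integral is obtained from $b^C$ moments of $\pi|_U$ on that cube, each stored with $b^C$ digits.

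In Case II, bisect each retained cell repeatedly until the side is $\tau$. This takes at most $b$ rounds. At side $s$, discard a subcube if the image of its centre under $\widetilde\Psi$ is farther than $3b^2s$ from $x$. On a discarded subcube, $|\widetilde z|\ge b^2$. Since $\widetilde\Psi$ is bi-Lipschitz, at most $Cb^{2D}$ subcubes survive each round. On the final survivors, $|\widetilde z|\le Cb^2$. There the integrand becomes a polynomial of degree $O(b^4)$ in at most $D$ variables, with rational coefficients of length $b^C$, and we integrate it exactly.

In both cases, each of the $\lesssim N$ contributions is computed in time polynomial in $b$ from the input and $b^C$ stored digits. Round the contributions to $b^3$ fractional digits and add them. The additional error is $o(e^{-2b^2})$, since $N\le2^{Cb}$. Let $f$ be the ratio of the computed values of $\widetilde J$ and $\widetilde P$, clipped to $[-b,b]^D$ and rounded. Put $f=0$ if the computed denominator is not positive. The whole circuit has $\lesssim N$ gates.

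\medskip\noindent\textbf{Step 4: the error.}
Let $z=(x-\Psi)/\sigma$, $a=ge^{-|z|^2/4}$ and $\widetilde a=\widetilde ge^{-|\widetilde z|^2/4}$. With norms in $L^2(\nu)$, define
\[
\xi(x)^2=\|a-\widetilde a\|^2+\|za-\widetilde z\,\widetilde a\|^2 .
\]
We have $P=\|a\|^2$ and $\us=J/P$, where $J=\int za^2d\nu$.

Let $x\in A\cap\cG_\sigma$. Lemma~\ref{lem:good}(b) gives $\|za\|\le b\sqrt P$. If $\xi\le\sqrt P/2$, the Cauchy--Schwarz inequality gives
\[
\widetilde P\ge P/4,\qquad|\widetilde P-P|\le3\xi\sqrt P,\qquad|\widetilde J-J|\le Cb\,\xi\sqrt P .
\]
Hence $|\widetilde J/\widetilde P-\us|\le Cb\,\xi/\sqrt P$. The numerical error in the ratio is at most $2^{-b}$, because $\widetilde P\ge e^{-b^2/2}/4$. Clipping does not increase the error, because $|\us|\le b$. If instead $\xi>\sqrt P/2$, we simply use $|f-\us|\le Cb$. In either case,
\begin{equation}\label{eq:pointwise}
|f-\us|^2p_\sigma\le Cb^2\sigma^{-D}\xi^2+C4^{-b}p_\sigma .
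\end{equation}

The function $\zeta(z)=(1,z)e^{-|z|^2/4}$ and its gradient are square integrable on $\R^D$. So at each point of $\Omega$,
\[
\sigma^{-D}\int_{\R^D}|g\zeta(z)-\widetilde g\zeta(\widetilde z)|^2dx\le C\Big(|g-\widetilde g|^2+g^2\frac{|\Psi-\widetilde\Psi|^2}{\sigma^2}\Big).
\]
We use this to bound $\sigma^{-D}\int_A\xi^2dx$. In Case II, the retained cells contribute at most $C\delta$. The part of $\rho$ inside $U$ contributes at most $C\rho(U)\lesssim\lambda^{2\alpha}$, by Assumption~\ref{as:smooth}. In both cases, every other point at which the surrogate differs from the original has $\widetilde g=0$ and $\Psi\notin U$. By \eqref{eq:far}, these points contribute at most $\int_{|z|\ge b}|\zeta|^2dz\le2^{-b}$.

Integrating \eqref{eq:pointwise} proves the bound on $A\cap\cG_\sigma$. Lemma~\ref{lem:good}(a) handles $A\setminus\cG_\sigma$.
\end{proof}

\section{Empirical process results}

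The next lemma says that a Gibbs estimator is as accurate on a region as if it had been trained for that region alone. The data outside the region only modify the prior, and the modified prior still gives enough mass to the local approximant.

\begin{lemma}[Local oracle inequality]\label{lem:oracle}
Let $(W_i,V_i)_{i\le n}$ be i.i.d., with $|V_i|\le\mathsf B$ and $\bar u=\E[V\mid W]$. Let $\cU$ be a countable set indexing functions bounded by $\mathsf B$. Let $\Pi$ be a probability on $\cU$, and put $\eta=1/(32\mathsf B^2)$. Write $\|u\|_A^2=\E[|u(W)|^2\mathbf 1_A(W)]$, omitting the subscript when $A$ is the whole space.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item Suppose that there is an injection $\Gamma:\cU\to\cU$ such that, for every $u$,
\[
\Gamma u=f\text{ on }A,\qquad\Gamma u=u\text{ off }A,\qquad\Pi(\Gamma u)\ge e^{-H}\Pi(u).
\]
Draw $\hu$ with probability proportional to $\Pi(u)\exp(-\eta\sum_i|u(W_i)-V_i|^2)$. Then
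\[
\E\|\hu-\bar u\|_A^2\le2\|f-\bar u\|_A^2+\frac{4(H+1)}{\eta n}.
\]
\item Suppose that $W_i$ involves an independent auxiliary variable $\sigma_i$, and that $\hu$ minimizes $\eta\sum_i\E_{\sigma_i}|u(W_i)-V_i|^2+\log(1/\Pi(u))$. Then, for every $u_0\in\cU$,
\[
\E\|\hu-\bar u\|^2\le2\|u_0-\bar u\|^2+\frac{2\log(1/\Pi(u_0))}{\eta n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $\Pp(W\in A)>0$.

\medskip\noindent\textbf{Step 1.}
Condition on the set $\mathcal I=\{i:W_i\in A\}$ and on all pairs with $i\notin\mathcal I$. The remaining $m=|\mathcal I|$ pairs are i.i.d.\ from the conditional law given $W\in A$, and their regression function is still $\bar u$. Define the probability
\[
\Pi'(u)\propto\Pi(u)\exp\Big(-\eta\sum_{i\notin\mathcal I}|u(W_i)-V_i|^2\Big),
\]
which is fixed under this conditioning. Since $\Gamma u=u$ off $A$, we have $\Pi'(\Gamma u)\ge e^{-H}\Pi'(u)$. Summing over $u$ and using injectivity gives
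\begin{equation}\label{eq:mass}
\Pi'\{u:u=f\text{ on }A\}\ge e^{-H}.
\end{equation}

\medskip\noindent\textbf{Step 2.}
For $i\in\mathcal I$, let $Z_i(u)=|u(W_i)-V_i|^2-|\bar u(W_i)-V_i|^2$. Its conditional mean is $R(u)=\|u-\bar u\|_A^2/\Pp(W\in A)$. Moreover, $|Z_i|\le4\mathsf B^2$ and $\E Z_i^2\le16\mathsf B^2R(u)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
\begin{equation}\label{eq:mgf}
\E e^{-\eta Z_i(u)}\le e^{-\eta R(u)/2}.
\end{equation}
Therefore
\[
\mathcal S=\sum_u\Pi'(u)\exp\Big(\frac{\eta mR(u)}2-\eta\sum_{i\in\mathcal I}Z_i(u)\Big)
\]
has conditional mean at most $1$.

Given all the data, $\hu$ has law $\Pi'(u)\exp(-\eta\sum_{\mathcal I}Z_i(u))/\mathcal Z$. By \eqref{eq:mass}, the normalizing constant satisfies $\mathcal Z\ge\exp(-H-\eta\sum_{\mathcal I}Z_i(f))$. Jensen's inequality now gives
\[
\frac{\eta m}2\,\E[R(\hu)\mid\text{data}]\le\log\frac{\mathcal S}{\mathcal Z}\le\log\mathcal S+H+\eta\sum_{i\in\mathcal I}Z_i(f).
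\]
Averaging over the pairs in $\mathcal I$ yields $\E[R(\hu)\mid m]\le2R(f)+2H/(\eta m)$ for $m\ge1$.

\medskip\noindent\textbf{Step 3.}
Always $R\le4\mathsf B^2\le1/\eta$. So for every $m\ge0$,
\[
\E[R(\hu)\mid m]\le2R(f)+\frac{4(H+1)}{\eta(m+1)} .
\]
The variable $m$ is binomial, so $\E[1/(m+1)]\le1/(n\,\Pp(W\in A))$. Taking expectations and multiplying by $\Pp(W\in A)$ proves (a).

\medskip
(b) Take $A$ to be the whole space, so that $\Pi'=\Pi$ and $m=n$. Replace $Z_i$ by its average over $\sigma_i$. By Jensen's inequality, \eqref{eq:mgf} still holds. Keeping only the term $u=\hu$ in $\mathcal S$, and then using minimality, we get
\[
\frac{\eta n}2R(\hu)\le\log\mathcal S+\eta\sum_iZ_i(u_0)+\log\frac1{\Pi(u_0)} .
\]
Take expectations.
\end{proof}

\section{Simple network constructions}

\begin{lemma}[Local editing]\label{lem:glue}
Suppose that a Boolean circuit with $S\le2^{Cb}$ gates computes, from the digits of the rounded input, the indicator of a set $A$ and a function $f$ with values in $[-b,b]^D$ and $b^3$ fractional digits. Then there is an injection $\Gamma:\cU\to\cU$ such that $\Gamma u=f$ on $A$, $\Gamma u=u$ off $A$, and $\Pi(\Gamma u)\ge e^{-H}\Pi(u)$ for all $u$, with $H\lesssim S+1$.
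\end{lemma}

\begin{proof}
We construct one block of units, not depending on $u$, and append it to $u$. Multiplication by powers of two is done by repeated doubling or halving, and multiplication by $b$ by repeated addition.

After a shift and a rescaling, each rounded input is a nonnegative integer with $O(b^3)$ digits. For an integer $0\le y<2^{j+1}$, the digit in position $j$ is
\[
(y-2^j+1)_+-(y-2^j)_+ .
\]
Subtracting $2^j$ times this digit and repeating extracts all the digits exactly, with $\lesssim1$ units. A NAND gate is $1-(a+a'-1)_+$, so the circuit takes $O(S)$ units. Its output digits are reassembled with $\lesssim1$ units. We obtain $a=\mathbf 1_A$ and $af$.

Let $y$ be one of the last $D$ units of $u$. Its clipped value is $\bar y=(y+b)_+-(y-b)_+-b$, and
\[
(1-a)\bar y=(\bar y-ba)_+-(-\bar y-ba)_+ .
\]
End the block with the $D$ coordinates of $af+(1-a)u$.

The block has $S'\lesssim S+1$ units, and all its offsets are at most $S'+D$, regardless of the length of $u$. Appending a fixed block is injective. By the product form of $\Pi$, it multiplies the prior probability by at least $\exp(-CS'\log(S'+D))$. Since $\log S'\le Cb$, the claim follows.
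\end{proof}

\end{document}
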